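\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6in,9in}]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\CR}{\mathcal{C}}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{Two Degrees of Freedom per Outlier:\\ Optimal Finite-Sample Inference in Non-Linear Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Student's distribution gives the cost of an unknown error variance in a small regression experiment. We determine this cost when up to $m$ of the $n$ responses may have been replaced by arbitrary values. In a smooth non-linear regression model with $p$ parameters, no test that withstands such replacements can guarantee more power than Student's test on $n-2m$ observations, which has $\nu=n-2m-p$ degrees of freedom. We construct confidence regions that are valid at every sample size with $\nu\ge1$. For regular designs, the optimal half-width at confidence $1-\gamma$ has the order $\sigma\{t_\nu(\gamma)/\sqrt n+m/n\}$, uniformly in $n$, $m$ and $\gamma$. For arbitrary designs with $n/\nu$ bounded, an explicit modulus gives the optimum up to a factor of order at most $\sqrt{\log n}$. The one-sample problem is solved up to absolute constants all the way to the breakdown point. Outliers that are independent of the remaining errors leave exactly $n-m-\max(m,p)$ degrees of freedom. We apply these results to the Michaelis-Menten model, and show why Wald-type tests based on the density power divergence can fail at the sample sizes of enzyme kinetics.
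\end{abstract}

\section{Introduction}

Many experiments that call for non-linear regression (NLR) are very small. In enzyme kinetics, the Michaelis-Menten (MM) curve
\begin{equation}\label{mm}
\mu(x,\beta)=\frac{\beta_1x}{\beta_2+x}
\end{equation}
relates the velocity of a reaction to the substrate concentration $x$. It is often fitted to ten or fewer measurements, one or two of which may be grossly wrong. The general model is
\begin{equation}\label{nlr}
y_i^\circ=\mu(x_i,\beta)+\sigma e_i,\qquad i=1,\dots,n,
\end{equation}
with fixed covariates $x_i$, independent standard normal errors $e_i$, and unknown $\beta\in\Theta\subseteq\R^p$ and $\sigma>0$. Without outliers, one accounts for the unknown $\sigma$ by using Student's distribution with $n-p$ degrees of freedom. We ask what takes its place when $m$ observations cannot be trusted.

Jana and Ghosh \cite{JG} developed robust inference for \eqref{nlr} through the minimum density power divergence estimator (MDPDE) of Basu et al.\ \cite{BHHJ}, and pointed out the lack of robust tests for NLR models. Their Wald-type tests, like those of \cite{HR,BGMP}, are justified as $n\to\infty$ under infinitesimal contamination. Their two main data sets have $n=10$ and $n=7$. In the second, the estimated error scale falls from $8.612$ by maximum likelihood to $0.003$ at the selected tuning parameter, and the standard error of $\widehat\beta_2$ is reported as $0.000$. Influence functions and asymptotic breakdown points \cite{JRBG} cannot tell how much precision seven such observations support.

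The finite-sample theory of robust inference is limited. Huber \cite{H65,H68} found minimax tests and confidence limits for a location parameter with known scale, and Rieder \cite{Ri} treated regression through the origin. Yohai and Zamar \cite{YZ} obtained finite-sample intervals from the sign test, while Adrover et al.\ \cite{ASZ} gave asymptotic intervals that allow for the maximum bias. Recent work studies the price of an unknown contamination proportion \cite{LG,DGKL}, linear models with contaminated noise \cite{XGL}, and finite-sample breakdown diagnostics for given tests \cite{KA}. To our knowledge, the optimal length of a robust interval with unknown scale, as a function of $n$, $m$ and the confidence level, has not been determined even for a normal mean.

In this paper we address this problem for general NLR models. The governing quantity is
\[
\nu=n-2m-p .
\]
We bound the power of every robust test by that of a Student test with $\nu$ degrees of freedom, with no unspecified constants. Under natural rank and identifiability conditions, intervals of length proportional to $\sigma$ exist if and only if $\nu\ge1$. For regular designs, we show that the optimal half-width, in units of $\sigma$, has the order
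\begin{equation}\label{headline}
\frac{t_{\nu}(\gamma)}{\sqrt n}+\frac mn ,
\end{equation}
where $t_\nu(\gamma)$ is the upper $\gamma$-quantile of Student's distribution. We then find what replaces \eqref{headline} for arbitrary designs, for a normal mean near the breakdown point, and for outliers that do not depend on the other errors.

The number $n-2m$ has a history. A code corrects $m$ errors exactly when it corrects $2m$ erasures. The same count governs secure state estimation \cite{FTD} and tests between simple hypotheses with compromised sensors \cite{MHS,RYM}, and our Theorem \ref{th-red} is a version of this principle. Tukey and McLaughlin \cite{TM} proposed $n-2m-1$ degrees of freedom as an approximation for the trimmed $t$ statistic on clean data. Our results show that this count is both unavoidable and attainable under contamination.

Section \ref{s-lim} gives the limits that apply to all procedures. Section \ref{s-opt} constructs the confidence regions and states their optimality. Sections \ref{s-mm} and \ref{s-data} concern the MM model and the two experiments mentioned above, and Section \ref{s-end} concludes. All proofs are in the Appendix.

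\section{Limits of robust inference under general NLR models}\label{s-lim}

\subsection{Validity and precision}

We use the replacement model of Donoho and Huber \cite{DH}. The observed vector $y$ may be any element of $B_m(y^\circ)$, the set of vectors that differ from $y^\circ$ in at most $m$ coordinates. The bound $m<n/2$ is given. Write
\[
k=n-2m,\qquad \nu=k-p,\qquad t=t_\nu(\gamma),\qquad 0<\gamma\le1/20 .
\]
The letters $S$ and $T$ always denote subsets of $\{1,\dots,n\}$ of sizes $k$ and $n-m$. We put $\mu_i(\beta)=\mu(x_i,\beta)$ and $\mu(\beta)=(\mu_i(\beta))_{i\le n}$. A subscript $S$ selects coordinates or rows, and $\|\cdot\|$ is the Euclidean norm. Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants.

A region $\CR(y)\subseteq\Theta$ is \emph{valid} if, for all $(\beta,\sigma)$,
\[
P_{\beta,\sigma}\{\beta\in\CR(y)\text{ for all }y\in B_m(y^\circ)\}\ge1-\gamma .
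\]
Validity of an interval $I(y)$ for $a^T\beta$, where $a$ is a unit vector, is defined in the same way. The interval has \emph{precision} $\ell$ at $(\beta,\sigma)$ if
\[
P_{\beta,\sigma}\{I(y)\subseteq[a^T\beta-\ell\sigma,\ a^T\beta+\ell\sigma]\text{ for all }y\in B_m(y^\circ)\}\ge0.9 .
\]
Let $\ell^*$ be the infimum of the $\ell$ for which some valid interval has precision $\ell$ at every $(\beta,\sigma)$. A valid region gives a valid interval by projection.

For a Borel test $\phi:\R^n\to[0,1]$, let $\phi^+(y^\circ)$ and $\phi^-(y^\circ)$ be its supremum and infimum over $B_m(y^\circ)$. Its worst-case size and power are then $E\phi^+$ and $E\phi^-$.\footnote{The functions $\phi^\pm$ are universally measurable. For regions, probabilities may be read as inner probabilities. This does not affect the lower bounds: a non-randomized $\phi$ can be replaced by the indicator of $\bigcup_{z\in F}B_m(z)$, where $F$ is a $\sigma$-compact subset of $\{\phi^-=1\}$ of maximal Gaussian measure.}

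\subsection{Reduction to subsets of size $n-2m$}

\begin{theorem}\label{th-red}
(i) For every test $\phi$ there are tests $\psi_S$, each depending only on the coordinates in $S$, such that $\phi^-\le\psi_S\le\phi^+$ almost everywhere.

(ii) Conversely, for any real statistics $\psi_S$ and any $y\in B_m(y^\circ)$,
\begin{equation}\label{maxmin}
\min_S\psi_S(y_S^\circ)\ \le\ \max_T\min_{S\subseteq T}\psi_S(y_S)\ \le\ \max_S\psi_S(y_S^\circ).
\end{equation}
The same bounds hold for $\min_T\max_{S\subseteq T}\psi_S(y_S)$.
\end{theorem}

Hence tests of the max-min form in \eqref{maxmin} are an essentially complete class, whatever the hypotheses are.

\subsection{The Student bound}

Let $\beta_0$ be an interior point of $\Theta$ at which $\mu$ is differentiable, and let $X=\dot\mu(\beta_0)$ be the $n\times p$ Jacobian. When $X_S$ has rank $p$, put $s_S^2=a^T(X_S^TX_S)^{-1}a$. Let $\mathcal T_\nu(\delta)$ denote a Student variable with non-centrality $\delta$.

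\begin{theorem}\label{th-student}
Suppose that, for all $(\beta,\sigma)$ near $(\beta_0,0)$, a test $\phi$ satisfies $E\phi^+\le\gamma$ when $a^T\beta=a^T\beta_0$, and $E\phi^-\ge\Pi$ when $a^T(\beta-\beta_0)=\ell\sigma$, where $\ell>0$.

(i) If $\nu\ge1$, then for every $S$ such that $X_S$ has rank $p$,
\[
\Pi\le P\{\mathcal T_\nu(\ell/s_S)>t_\nu(\gamma)\}.
\]
In particular, a valid interval with precision $\ell$ near $(\beta_0,0)$ has $\ell\ge s_S\,t/3$.

(ii) If $\nu\le0$ and some $X_S$ has rank $k$, then $\Pi\le2\gamma$, however large $\ell$ is. In particular $\ell^*=\infty$.
\end{theorem}

For a linear model in general position, $n=2m+p$ observations suffice for a point estimator to withstand $m$ outliers. Part (ii) shows that inference needs one more.

\section{Optimal robust confidence regions}\label{s-opt}

\subsection{Conditions}

Assume $\nu\ge1$ until Section \ref{s-obl}. The \emph{pseudo-dimension} of a set $\M\subseteq\R^n$ is the Vapnik-Chervonenkis (VC) dimension of the sets $\{(i,\tau):v_i>\tau\}$, $v\in\M$. Put $\M_S=\{\mu_S(\beta):\beta\in\Theta\}$.

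\medskip
\noindent\textbf{(C1)} There is $A\ge1$ such that, for all $S$ and $0<r\le R$, the part of $\M_S$ in any ball of radius $R$ can be covered by $A^k(R/r)^p$ balls of radius $r$.

\noindent\textbf{(C2)} There is $d\ge1$ such that, for each $\beta$, the set $\{\lambda(\mu(\beta')-\mu(\beta)):\beta'\in\Theta,\ \lambda>0\}$ has pseudo-dimension at most $d$.

\begin{prop}\label{p-dim}
If $\{\mu(\beta):\beta\in\Theta\}$ has pseudo-dimension at most $p$, then (C1) holds with an absolute constant $A$. This is the case for every design if $\mu(x,\beta)$ is a ratio of affine functions of $\beta$ with positive denominator. It is also the case if $x$ ranges over an interval, the curves are continuous, and two distinct curves meet at most $p-1$ times.
\end{prop}

Linear models satisfy (C2) with $d=p$, and the MM model satisfies it with $d=3$ (Section \ref{s-mm}).

\subsection{A robust $F$-region}

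Let $\rho_S(y)=\inf_\beta\|y_S-\mu_S(\beta)\|$ be the residual norm of the least squares fit to $S$.

\begin{lemma}\label{l-ball}
Under (C1) there is an absolute constant $C_1\ge1$ such that, for all $S$, $\beta$, $\sigma$ and $u>0$,
\[
P_{\beta,\sigma}\big\{\rho_S(y^\circ)\le u\,\sigma\max(\sqrt k,\|e_S\|)\big\}\le(C_1A)^k u^{\nu}.
\]
\end{lemma}

With $M=\{3\binom nk(C_1A)^k/\gamma\}^{1/\nu}$, define
\begin{align}
U(y)&=\frac{M}{\sqrt k}\,\min_T\max_{S\subseteq T}\rho_S(y),\label{U}\\
\CR_1(y)&=\Big\{\beta:\ \max_T\min_{S\subseteq T}\big[\|y_S-\mu_S(\beta)\|-M\rho_S(y)\big]\le0\Big\}.\label{C1}
\end{align}
We will see that $U$ is a valid upper confidence bound for $\sigma$ and that $\CR_1$ is a valid region. For $m=0$, $\CR_1$ is the usual likelihood region with a conservative critical value. It has the optimal size when $\log(1/\gamma)\ge\nu$ and $n/\nu$ is bounded. At less extreme levels we use regions built from weighted counts of residuals, given explicitly in \eqref{C2} and \eqref{C3}.

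\subsection{Arbitrary designs}

Define
\[
\K=\Big\{v\in\R^n:\ \sum_{i=1}^n\big(1-e^{-|v_i|-v_i^2}\big)\le2m\Big\},\qquad
\D(r)=\{v+v':v\in\K,\ \|v'\|\le r\}.
\]
Up to a rescaling of $v_i$, the $i$-th summand is the total variation distance between $\N(0,1)$ and $\N(v_i,1)$. Thus $\K$ describes the changes of the mean that the outliers can hide. It contains all vectors with at most $2m$ non-zero entries, and all vectors with entries bounded by $m/n$. The associated modulus of continuity, in the sense of \cite{DL}, is
\[
\omega(r)=\sup\{a^Th:\ Xh\in\D(r)\}.
\]

\begin{theorem}\label{th-main}
Assume (C1), (C2) and $n/\nu\le\vartheta$. The following hold with constants depending only on $A$ and $\vartheta$.

(i) There is a valid region $\CR$ such that, for every $(\beta,\sigma)$, with probability at least $0.9$,
\[
\mu(\beta')-\mu(\beta)\in C\sigma\,\D\big(t+\sqrt{d\log n}\big)\quad\text{for all }y\in B_m(y^\circ)\text{ and }\beta'\in\CR(y).
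\]

(ii) Suppose that every $X_S$ has rank $p$. Any valid interval with precision $\ell$ near $(\beta_0,0)$ has $\ell\ge c\,\omega(t)$.

(iii) Suppose in addition that $\Theta$ is compact, that $\mu$ is continuously differentiable, and that $\mu_S(\beta)\ne\mu_S(\beta_0)$ for all $S$ and all $\beta\neq\beta_0$. Then the projection of $\CR$ has precision $C\omega(t+\sqrt{d\log n})$ near $(\beta_0,0)$.
\end{theorem}

Since $\omega(\lambda r)\le\lambda\omega(r)$ for $\lambda\ge1$, the bounds in (ii) and (iii) differ by at most $C(1+\sqrt{d\log n}/t)$. This factor is bounded when $\gamma\le n^{-d}$, and it never exceeds $C\sqrt{d\log n}$. One region achieves this for all $a$ at once. No bound is placed on leverages, on the eigenvalues of $X^TX$, or on the curvature of the model.

\subsection{Regular designs and the one-sample problem}

The logarithm disappears under a global counterpart of Conditions (R1)-(R2) of \cite{JG}.

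\medskip
\noindent\textbf{(R)} The set $\Theta$ has an interior point at which $\mu$ is differentiable. There is $\Lambda\ge1$ such that, for all $\beta,\beta'$, every $|\mu_i(\beta)-\mu_i(\beta')|$ is at most $\Lambda\|\beta-\beta'\|$, and at least $2m+n/\Lambda$ of them are at least $\|\beta-\beta'\|/\Lambda$.

\begin{theorem}\label{th-reg}
Under (R) and (C2), with constants depending only on $p$, $d$ and $\Lambda$,
\[
\ell^*\asymp\frac{t_{n-2m-p}(\gamma)}{\sqrt n}+\frac mn .
\]
\end{theorem}

Condition (R) keeps $m/n$ away from $1/2$. For Student's original problem we can remove this restriction.

\begin{theorem}\label{th-one}
Let $\mu(x,\beta)=\beta\in\R$ and $k=n-2m\ge2$. With absolute constants,
\[
\ell^*\asymp\Big(\frac nk\Big)^{k/(k-1)}\sqrt{\log\frac{en}k}\ \Big(\frac{t_{k-1}(\gamma)}{\sqrt k}+\frac mn\Big).
\]
\end{theorem}

At $n=2m+2$, the optimal half-width is thus of order $\sigma n^2\sqrt{\log n}/\gamma$. The median still has error $O_P(\sigma\sqrt{\log n})$, but the data cannot certify this accuracy.

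\subsection{Outliers that do not depend on the other errors}\label{s-obl}

In the replacement model, the outliers may be placed after the errors have been seen. Call them \emph{oblivious} if their positions and values are fixed in advance, possibly depending on $(\beta,\sigma)$. By conditioning, this includes random outliers that are independent of the retained errors, such as the response outliers simulated in \cite{JG}. Define $\ell^*_{\rm obl}$ like $\ell^*$, with validity and precision required separately for each fixed choice of at most $m$ outliers.

\medskip
\noindent\textbf{(G)} The set $\Theta$ has non-empty interior and $\mu$ is continuously differentiable. There is $\Lambda\ge1$ such that $\|\beta-\beta'\|+\|\mu(\beta)-\mu(\beta')\|\le\Lambda\|\mu_J(\beta)-\mu_J(\beta')\|$ for all $\beta,\beta'$ and all index sets $J$ of size $p$.

\begin{theorem}\label{th-obl}
Assume (G), $n\ge2m+p$ and $\nu'=n-m-\max(m,p)\ge1$. Then $\ell^*_{\rm obl}\asymp\gamma^{-1/\nu'}$, with constants that do not depend on $\gamma$.
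\end{theorem}

For fixed $\nu$ we have $t_\nu(\gamma)\asymp\gamma^{-1/\nu}$. So the first $p$ oblivious outliers cost one degree of freedom each, and every further one costs two. A different separation between the two kinds of contamination, in high-dimensional mean testing, was found by Canonne et al.\ \cite{CHLLN}.

\section{Application to the Michaelis-Menten model}\label{s-mm}

\subsection{Verification of the conditions}

Consider \eqref{mm} with $x_i>0$ and with $\Theta$ a compact rectangle in $(0,\infty)^2$. Proposition \ref{p-dim} gives (C1). Moreover,
\begin{equation}\label{diff}
\mu(x,\beta')-\mu(x,\beta)=\frac{x(u_1+u_2x)}{(\beta_2+x)(\beta_2'+x)},\qquad u_1=\beta_1'\beta_2-\beta_1\beta_2',\quad u_2=\beta_1'-\beta_1,
\end{equation}
where $\|u\|\asymp\|\beta'-\beta\|$. For fixed $\beta$, the condition that $\lambda$ times \eqref{diff} exceeds $\tau$ is an affine inequality in $(\lambda u_1,\lambda u_2,\beta_2')$. Hence (C2) holds with $d=3$.

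By \eqref{diff}, two distinct curves meet at most once, and the gradients at two distinct concentrations are linearly independent. So for $n\ge2m+3$, all of Theorem \ref{th-main} applies to any design in which no concentration is used $n-2m$ or more times. Condition (G) holds when the concentrations are distinct. Condition (R) holds, with $\Lambda$ free of $n$, for equally spaced concentrations in a fixed compact subinterval of $(0,\infty)$ when $m/n$ stays away from $1/2$.

\subsection{A finite-sample test for validity of the MM model}

The max-min construction gives a simple test of $H_0:\beta_2=b$ against $\beta_2>b$, for any $b\ge0$. The case $b=0$ is the test for validity of the MM model considered in \cite{JG}. Following Williams \cite{W}, let $\psi_S$ be the $t$ statistic of the second coefficient in the linear regression of $y_S$ on $x/(b+x)$ and $-x/(b+x)^2$. Under $H_0$, each $\psi_S(y^\circ_S)$ has Student's distribution with $n-2m-2$ degrees of freedom, and the joint law of these statistics is free of $(\beta_1,\sigma)$.

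Reject $H_0$ when $\max_T\min_{S\subseteq T}\psi_S(y_S)$ exceeds the upper $\gamma$-quantile of $\max_S\psi_S(y_S^\circ)$. By \eqref{maxmin}, this test has size at most $\gamma$ under any $m$ replacements. Its critical value can be simulated, and lies between $t_\nu(\gamma)$ and $t_\nu(\gamma/\binom n{2m})$. For $n=7$ and $m=1$, the statistic needs only 21 linear regressions.

\subsection{Degrees of freedom of the Wald-type tests}

The MDPDE with tuning parameter $\alpha>0$ maximizes
\begin{equation}\label{dpd}
\sigma^{-\alpha}\Big[\frac1n\sum_{i=1}^n e^{-\alpha(y_i-\mu_i(\beta))^2/(2\sigma^2)}-\kappa_\alpha\Big],\qquad\kappa_\alpha=\frac{\alpha}{(1+\alpha)^{3/2}} .
\end{equation}
The number $\kappa_\alpha$ appears in \cite{BHHJ} as a breakdown point. Up to a constant depending on $\alpha$, the Wald-type statistic of \cite{JG} is
\[
W=\frac{a^T(\widehat\beta-\beta_0)}{\widehat\sigma\,[a^T(\dot\mu(\widehat\beta)^T\dot\mu(\widehat\beta))^{-1}a]^{1/2}} .
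\]

\begin{prop}\label{p-wald}
Let $N=\lfloor n\kappa_\alpha\rfloor+1$. If $N\le p$, then \eqref{dpd} is unbounded whenever some curve passes through $p$ observations. If $N>p$ and (G) holds, then for clean data from any fixed $(\beta_0,\sigma)$ there is $c>0$ such that, for all $z\ge1$,
\[
P\{\text{the MDPDE does not exist, or }|W|>z\}\ge c\,z^{-(N-p)} .
\]
\end{prop}

In the sense of its tails, $W$ therefore has at most $\lfloor n\kappa_\alpha\rfloor+1-p$ degrees of freedom, even without outliers. Note that $\kappa_\alpha<0.36$ for $\alpha\le1$.

\section{Two enzyme kinetic experiments}\label{s-data}

Table \ref{tab} lists the degrees of freedom available in the two main experiments analysed in \cite{JG}. With seven observations and two possible outliers, no test can guarantee more power than a Student test with one degree of freedom, whose upper $2.5\%$ point is $12.71$. With ten observations and four possible outliers, intervals of finite precision exist for oblivious outliers but not in the replacement model.

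\begin{table}[h]
\centering
\caption{Degrees of freedom for the MM model with distinct positive concentrations.}\label{tab}
\begin{tabular}{|l|ccc|ccccc|}\hline
&\multicolumn{3}{c|}{Drug data, $n=7$}&\multicolumn{5}{c|}{ONPG data, $n=10$}\\
Outliers allowed, $m$&0&1&2&0&1&2&3&4\\\hline
Replacement model, $\nu$&5&3&1&8&6&4&2&0\\
Oblivious outliers, $\nu'$&5&4&3&8&7&6&4&2\\\hline
\end{tabular}
\end{table}

The tuning parameters selected in \cite{JG} are $\alpha=0.39$ for $n=7$ and $\alpha=0.26$ for $n=10$. They give $n\kappa_\alpha=1.67$ and $1.84$, so that $N=p=2$ in both cases. The criterion \eqref{dpd} is then unbounded as soon as an MM curve passes through two data points, and a reported fit can only be a local solution. Its asymptotic standard errors should not be read as finite-sample guarantees.

\section{Concluding remarks}\label{s-end}

We have shown that each arbitrary outlier removes two degrees of freedom from inference in an NLR model with unknown scale. For regular designs, Student's quantile with these degrees of freedom and the bias term $m/n$ together determine the optimal precision.

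Theorem \ref{th-student} is a bound without unspecified constants, whereas our optimality results hold up to constants that we have not tried to minimize. The factor $\sqrt{d\log n}$ remains in Theorem \ref{th-main}, and the regime $\nu/n\to0$ is settled only for the one-sample problem. The regions involve searches over subsets or parameter values, and we make no claim that they can be computed efficiently for large $n$. Finally, $m$ must be specified. The results of \cite{LG} show that adapting to it is expensive even when $\sigma$ is known.

\appendix
\section{Proofs of the results}

\subsection{Preliminary bounds}

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. For $z\ge0$, the hazard rate $\Phi'(z)/\bar\Phi(z)$ lies between $\max(z,0.79)$ and $z+0.8$. Integration gives
\begin{equation}\label{tail}
e^{-0.8z-z^2/2}\le2\bar\Phi(z)\le\min\big(e^{-z^2/2},\ e^{-0.39z-z^2/4}\big).
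\end{equation}
In particular $e^{-z^2}/4\le\bar\Phi(z)\le e^{-z^2/2}$. Since $\gamma=E\bar\Phi(t\sqrt{\chi^2_\nu/\nu})$, we get
\[
\tfrac14(1+2t^2/\nu)^{-\nu/2}\le\gamma\le(1+t^2/\nu)^{-\nu/2}.
\]
As $\gamma\le1/20$, it follows that $t^2\asymp\nu(\gamma^{-2/\nu}-1)$ with absolute constants. Thus
\begin{equation}\label{tq}
t^2\asymp\log(1/\gamma)\ \text{ if }\log(1/\gamma)\le\nu,\qquad t\asymp\sqrt\nu\,\gamma^{-1/\nu}\ \text{ otherwise}.
\end{equation}
In both cases $t^2\ge c\log(1/\gamma)$ and $1+t/\sqrt\nu\asymp\gamma^{-1/\nu}$.

The sets $\K$ and $\D(r)$ are stable under multiplying coordinates by numbers in $[-1,1]$. If $v\in\K$, its $(2m+j)$-th largest absolute entry is at most $\log(1+2m/j)$. Also $\sum_{j\ge1}\log^2(1+2m/j)\le2m\int_0^\infty\log^2(1+1/s)\,ds=2m\pi^2/3$. Hence
\begin{equation}\label{trim}
v\in\D(r)\quad\Longrightarrow\quad\|v_S\|\le\sqrt{7m}+r\ \text{ for some }S .
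\end{equation}
Finally, if $z$ and $z'$ differ in at most $2m$ coordinates, then $B_m(z)$ meets $B_m(z')$, and so
\begin{equation}\label{mid}
\phi^+(z)\ge\phi^-(z').
\end{equation}

\subsection{Proof of Theorem \ref{th-red}}

(i) Split the complement of $S$ into two groups of size $m$, and write $y=(z,u,v)$ accordingly, with $z=y_S$. Using Lebesgue measure, put
\[
f(z,u)=\operatorname*{ess\,inf}_v\phi(z,u,v),\qquad\psi_S(z)=\operatorname*{ess\,sup}_uf(z,u).
\]
For almost every $(z,u,v)$ we have $\psi_S(z)\ge f(z,u)\ge\phi^-(z,u,v)$. Also $f(z,u)\le\phi(z,u,v)$ almost everywhere. By Fubini's theorem, $\psi_S(z)\le\operatorname*{ess\,sup}_{u'}\phi(z,u',v)\le\phi^+(z,u,v)$ almost everywhere.

(ii) Some $T$ consists of unaltered indices, and every $T$ contains an $S$ of unaltered indices. These two facts give all four inequalities. \qed

\subsection{Proof of Theorem \ref{th-student}}

Take $\psi_S$ from Theorem \ref{th-red}(i) and put $\psi^\eta(z)=\psi_S(\mu_S(\beta_0)+\eta z)$. Under $(\beta_0+\eta h,\eta s)$, the law of $(y_S^\circ-\mu_S(\beta_0))/\eta$ tends to $\N(X_Sh,s^2I_k)$ in total variation as $\eta\to0$. By weak compactness of the set of tests, $\psi^\eta$ has a subsequential limit $\psi$. In this linear model, $\psi$ has size at most $\gamma$ on $\{a^Th=0\}$ and power at least $\Pi$ on $\{a^Th=\ell s\}$.

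(i) In canonical form there are $k$ independent normal variables with variance $s^2$. The first has mean $a^Th/s_S$, the next $p-1$ have free means, and the last $\nu$ have mean zero. The testing problem is invariant under translations of the free means, orthogonal maps of the last $\nu$ variables, and positive scalings. By the Hunt-Stein theorem \cite[Section 8.5]{LR}, the most powerful invariant test maximizes the minimum power. It is the one-sided Student test, which proves the bound.

For an interval with precision $\ell$, apply this bound to $\phi=1\{a^T\beta_0\notin I(y)\}$, with $\Pi=0.9$ and any $\ell'>\ell$. By the Paley-Zygmund inequality, $P(\chi_\nu^2/\nu\ge1/9)\ge(8/9)^2/3>0.26$. If $\ell'/s_S<t/3$, Student's test accepts whenever this event occurs and its normal error is negative. That has probability above $0.13$, a contradiction.

(ii) If $a$ is not in the row space of $X_S$, the two hypotheses share a distribution and $\Pi\le\gamma$. Otherwise the canonical form has no residual variables, and the maximal invariant is the sign of the first variable. An invariant test of size $\gamma$ is then bounded by $2\gamma$. \qed

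\subsection{Proofs of Proposition \ref{p-dim} and Lemma \ref{l-ball}}

\emph{Proposition \ref{p-dim}.} By a volume comparison, a ball of radius $R$ in $\R^k$ meets at most $C^k$ cubes of a grid with side $R/\sqrt k$. Divide each cube into $L^k$ equal cells, where $L=\lceil R/r\rceil$. Each cell has diameter at most $r$, and is identified within its cube by at most $kL$ threshold comparisons. By Sauer's lemma, $\M_S$ meets at most $(ekL/p)^p\le(2e)^k(R/r)^p$ cells of a cube. This gives (C1).

In the first class of models, each inequality $\mu_i(\beta)>\tau$ is affine in $\beta$, and $p+1$ affine inequalities in $p$ variables cannot realize all $2^{p+1}$ patterns. In the second class, the two alternating patterns on $p+1$ points would give two distinct curves with $p$ crossings. \qed

\medskip\noindent
\emph{Lemma \ref{l-ball}.} We may assume $\sigma=1$, $\mu(\beta)=0$ and $u\le1$. Let $R_j=2^j\sqrt k$. Divide $\R^k$ into the ball $\|z\|\le R_0$ and the shells $R_{j-1}<\|z\|\le R_j$, $j\ge1$. On the $j$-th piece, the event implies that $e_S$ is within $2uR_j$ of a point of $\M_S$ of norm at most $3R_j$. By (C1), $e_S$ then lies in one of $A^k(3/u)^p$ balls of radius $3uR_j$. Each has volume at most $(Cu2^j)^k$. For $j\ge1$, the normal density on the piece is at most $e^{-4^jk/8}$. The probability is therefore at most
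\[
(CA)^ku^{k-p}\Big(1+\sum_{j\ge1}\big(2^je^{-4^j/8}\big)^k\Big)\le(C_1A)^ku^\nu. \qquad\qed
\]

Apply the lemma with $u=1/M$ to all $S$, and use Theorem \ref{th-red}(ii). With probability at least $1-\gamma/3$,
\begin{equation}\label{cover}
\sigma\le U(y)\ \text{ and }\ \beta\in\CR_1(y)\quad\text{for all }y\in B_m(y^\circ).
\end{equation}
Moreover $\rho_S(y^\circ)\le\sigma\|e_S\|$. Theorem \ref{th-red}(ii) thus also gives, for all $y\in B_m(y^\circ)$ and $\beta'\in\CR_1(y)$,
\begin{equation}\label{size}
U(y)\le\frac{M\sigma}{\sqrt k}\max_S\|e_S\|,\qquad\min_S\|\mu_S(\beta')-\mu_S(\beta)\|\le(M+1)\sigma\max_S\|e_S\| .
\end{equation}

\subsection{Proof of Theorem \ref{th-main}(i)}

Since $\binom nk\le2^n$ and $n/\nu\le\vartheta$, we have $M\le C\gamma^{-1/\nu}$. Also $\|e\|^2\le20n$ with probability at least $0.95$.

If $\log(1/\gamma)>\nu$, take $\CR=\CR_1$. By \eqref{size} and \eqref{tq}, $\mu(\beta')-\mu(\beta)$ has norm at most $C\sigma t$ after $2m$ coordinates are deleted. It therefore lies in $C\sigma\D(t)$.

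Now let $\log(1/\gamma)\le\nu$. We combine pairwise tests in the manner of Le Cam and Birg\'e \cite{Bi}, with weights clipped as in Huber's test \cite{H65}.

\medskip\noindent
\textbf{The region.} Let $\mathcal L$ be the set of powers of two in $[1/n,\sqrt n]$. For $0\le z\le\sqrt n$, let $q(z)$ be the largest element of $\mathcal L\cup\{0\}$ not exceeding $z$. For $z>\sqrt n$, let $q(z)=\infty$. Then $z\le2q(z)+2/n$. Given $\beta$, $\beta'$ and $U=U(y)>0$, put $\Delta=\mu(\beta')-\mu(\beta)$ and
\[
v_i=q\Big(\frac{|\Delta_i|}{12U}\Big),\qquad b_i=v_i+v_i^2,\qquad
Z_i=1\big\{\sgn(\Delta_i)(y_i-\mu_i(\beta))\ge6U\min(v_i,\sqrt n)\big\}.
\]
Let $\CR_2(y)$ consist of those $\beta$ for which at most $m$ residuals satisfy $|y_i-\mu_i(\beta)|\ge6U\sqrt n$, and for which
\begin{equation}\label{C2}
\sum_{i=1}^n\min(\lambda,b_i)\big(Z_i-\tfrac12e^{-b_i}\big)\le m\lambda+\xi
\quad\text{for all }\beta'\in\Theta,\ \lambda\in\{v+v^2:v\in\mathcal L\}.
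\end{equation}
Here $\xi=\log(3/\gamma)+C_2d\log n$, with an absolute constant $C_2\ge1$ fixed below. If $U=0$, the region is empty.

\medskip\noindent
\textbf{Validity.} Let $\beta$ be the true value. The vector $(\sgn(\Delta_i)v_i)_i$ is determined by $O(n^2)$ threshold comparisons of $\Delta/U$. By (C2) and Sauer's lemma, as $\beta'$ and $U>0$ vary, there are at most $n^{C_2d}$ pairs consisting of such a vector and a value of $\lambda$.

Fix one pair and let $Z_i^\circ=1\{\sgn(\Delta_i)e_i\ge6v_i\}$. By \eqref{tail}, $EZ_i^\circ\le e^{-2b_i}/2$ when $v_i>0$. For $0\le w\le b_i<\infty$ it follows that
\[
\log Ee^{wZ_i^\circ}\le we^wEZ_i^\circ\le\tfrac12we^{-b_i}.
\]
Terms with $v_i=\infty$ have $Z_i^\circ=e^{-b_i}=0$. By Markov's inequality and a union bound, with probability at least $1-\gamma/3$ all the sums $\sum_i\min(\lambda,b_i)(Z_i^\circ-e^{-b_i}/2)$ are at most $\xi$. Since $\gamma\ge e^{-n}$, we also have $\max_i|e_i|<6\sqrt n$ with probability at least $1-\gamma/3$.

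On these two events and \eqref{cover}, every unaltered index has $|y_i-\mu_i(\beta)|<6U\sqrt n$ and $Z_i\le Z_i^\circ$. Each altered index adds at most $\lambda$ to the sum. Hence $\beta\in\CR_2(y)$.

\medskip\noindent
\textbf{Size.} Let $\beta,\beta'\in\CR_2(y)$, and let $Z_i'$ be $Z_i$ with their roles exchanged. The two signed residuals add up to $|\Delta_i|\ge12U\min(v_i,\sqrt n)$, so $Z_i+Z_i'\ge1$. In particular, at most $2m$ of the $v_i$ are infinite. Put $g_i=1-e^{-b_i}$. Adding the two instances of \eqref{C2} gives
\begin{equation}\label{sum}
\sum_i\min(\lambda,b_i)\,g_i\le2m\lambda+2\xi .
\end{equation}
Order the indices so that $v_1\ge\dots\ge v_n$. We claim that there is $j\le n+1$ with
\begin{equation}\label{split}
\sum_{i<j}g_i\le2m,\qquad\sum_{i\ge j}v_i^2\le6\xi .
\end{equation}
If $\sum_ig_i\le2m$, take $j=n+1$. Otherwise let $j$ be the first index with $\theta=\sum_{i\le j}g_i-2m>0$. Then $j>2m$ and $v_j\in\mathcal L$. Taking $\lambda=b_j$ in \eqref{sum} yields
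\[
b_j\theta+\sum_{i>j}b_ig_i\le2\xi .
\]
Since $b_ig_i\ge b_i^2/(1+b_i)\ge v_i^2$, we get $\sum_{i>j}v_i^2\le2\xi$. If $\theta\ge1/2$, then $b_j\le4\xi$. If $\theta<1/2$, then $ne^{-b_j}\ge\sum_{i\le j}e^{-b_i}=j-2m-\theta>1/2$, so $b_j\le\log(2n)\le\xi$. As $v_j^2\le b_j$, this proves \eqref{split}.

Because $|\Delta_i|/(24U)\le v_i+1/n$, \eqref{split} shows that $\Delta\in24U\,\D(\sqrt{6\xi}+1)$. With probability at least $0.9$, for all $y\in B_m(y^\circ)$ the true $\beta$ belongs to $\CR_2(y)$ and $U(y)\le C\sigma$, by \eqref{size}. Finally $\xi\le C(t^2+d\log n)$. So $\CR=\CR_2$ has the stated properties. \qed

\subsection{Proof of Theorem \ref{th-main}(ii)-(iii)}

(ii) Let $Xh=v+v'$ with $v\in\K$ and $\|v'\|\le t$. We must show that $a^Th\le C\ell$.

Suppose that $\log(1/\gamma)>\nu$. Then $t\ge c\sqrt\nu\ge c\sqrt{m/\vartheta}$, so \eqref{trim} gives an $S$ with $\|X_Sh\|\le Ct$. By Theorem \ref{th-student}, $a^Th\le s_S\|X_Sh\|\le C\ell$.

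Suppose that $\log(1/\gamma)\le\nu$. Put $z=\Phi^{-1}(1-\gamma)\ge1.64$ and $\eta=\min\{1,z/(2t)\}$. Then $\eta\ge c$ by \eqref{tail} and \eqref{tq}. Assume that $\eta a^Th>\ell$, and for small $\sigma$ let
\[
\phi=1\{a^T(\beta_0+\sigma\eta h)\notin I(y)\}.
\]
Measure the data from $\mu(\beta_0)$ in units of $\sigma$. Precision at $(\beta_0,\sigma)$ gives $E\phi^-\ge0.9$ under $\N(0,I_n)$.

Couple $\N(0,I_n)$ and $\N(\eta v,I_n)$ maximally in each coordinate, independently. By \eqref{tail}, the $i$-th coordinates disagree with probability $1-2\bar\Phi(\eta|v_i|/2)\le1-e^{-|v_i|-v_i^2}$. A sum of independent Bernoulli variables with mean at most the integer $2m$ is at most $2m$ with probability at least $1/2$ \cite{JS}. By \eqref{mid}, $E\phi^+\ge0.4$ under $\N(\eta v,I_n)$.

On the other hand, validity gives $E\phi^+\le\gamma$ under $\N(\eta Xh+o(1),I_n)$ as $\sigma\to0$. By the Neyman-Pearson lemma, under $\N(\eta v,I_n)$ we then have
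\[
E\phi^+\le\Phi(\eta\|v'\|-z)+o(1)\le\Phi(-0.82)+o(1)<0.4 .
\]
This contradiction shows that $\eta a^Th\le\ell$.

(iii) Put $r=t+\sqrt{d\log n}$, let $(\beta,\sigma)\to(\beta_0,0)$, and suppose $\mu(\beta')-\mu(\beta)\in C\sigma\D(r)$. By \eqref{trim}, $\|\mu_S(\beta')-\mu_S(\beta)\|=O(\sigma)$ for some $S$. Compactness and identifiability force $\beta'\to\beta_0$, uniformly over such $\beta'$. Hence $\mu(\beta')-\mu(\beta)=X(\beta'-\beta)+o(\|\beta'-\beta\|)$. The rank condition now gives $\|\beta'-\beta\|=O(\sigma)$. So eventually $X(\beta'-\beta)\in C\sigma\D(2r)$, and $|a^T(\beta'-\beta)|\le2C\sigma\omega(r)$. \qed

\subsection{Proof of Theorem \ref{th-reg}}

Condition (R) gives, for every $S$,
\begin{equation}\label{bilip}
\Lambda^{-3/2}\sqrt n\,\|\beta-\beta'\|\le\|\mu_S(\beta)-\mu_S(\beta')\|\le\Lambda\sqrt n\,\|\beta-\beta'\| .
\end{equation}
Hence (C1) holds with $A=A(\Lambda)$, and every $X_S$ has rank $p$. Also $k\ge n/\Lambda$ and $k/\nu\le p+1$, so $n/\nu\le\Lambda(p+1)$.

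Put $\varepsilon=t/\sqrt n+m/n$. Both $h=ta/(\Lambda\sqrt n)$ and $h=ma/(\Lambda n)$ satisfy $Xh\in\D(t)$. Theorem \ref{th-main}(ii) therefore gives $\ell^*\ge c\varepsilon$.

By \eqref{size}, \eqref{bilip} and \eqref{tq}, the projection of $\CR_1$ has precision $C\gamma^{-1/\nu}\le C(1+\varepsilon)$. This proves the upper bound unless $\varepsilon$ is smaller than a constant of our choice. In that case we use a sign region, related to regression depth \cite{RH}:
\begin{equation}\label{C3}
\CR_3(y)=\Big\{\beta:\ \sup_{\beta'}\sum_i\sgn(\mu_i(\beta')-\mu_i(\beta))\sgn(y_i-\mu_i(\beta))\le2m+C_3\sqrt{n(d+\log(1/\gamma))}\Big\}.
\end{equation}
At the true $\beta$ and for clean data, the supremum has expectation at most $C\sqrt{nd}$, by (C2) and the entropy bound for VC classes \cite[Sections 2.2, 2.3 and 2.6]{VW}. Changing one observation changes the supremum by at most $2$. The bounded differences inequality then shows that $\CR_3$ is valid for a large absolute constant $C_3$.

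Let $\beta'\in\CR_3(y)$ and $\Delta=\mu(\beta')-\mu(\beta)$. Using the true $\beta$ as the competitor of $\beta'$ in \eqref{C3}, we get
\[
\sum_i\sgn(\Delta_i)\sgn(\Delta_i-\sigma e_i)\le4m+C_3\sqrt{n(d+\log(1/\gamma))}.
\]
By the same entropy bound, with probability at least $0.9$ the left side is within $C\sqrt{nd}$ of its mean for all $\beta'$ simultaneously. By (R), this mean satisfies
\[
\sum_i\{2\Phi(|\Delta_i|/\sigma)-1\}\ge cn\min(\|\beta'-\beta\|/\sigma,\ 1).
\]
Thus $\min(\|\beta'-\beta\|/\sigma,1)\le C\varepsilon$. When $C\varepsilon<1$, this gives $\|\beta'-\beta\|\le C\varepsilon\sigma$. \qed

\subsection{Proof of Theorem \ref{th-one}}

Here $d=1$, $A$ is absolute, and (R) holds with $\Lambda=n/k$. By Theorem \ref{th-reg}, we may assume that $n/k$ exceeds a large absolute constant. With $w=\sqrt{\log(n/k)}$ and $\nu=k-1$, the claim becomes
\[
\ell^*\asymp w\,(n/k)^{k/\nu}\gamma^{-1/\nu}.
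\]

\emph{Upper bound.} Since $k/\nu\le2$, we have $M\le C(n/k)^{k/\nu}\gamma^{-1/\nu}$. A chi-square tail bound and a union bound over the $\binom nk\le(en/k)^k$ subsets give $\max_S\|e_S\|\le Cw\sqrt k$ with probability at least $0.9$. Now use \eqref{size}.

\emph{Lower bound.} Let a valid interval have precision $\ell$, and put $\phi=1\{0\notin I(y)\}$. Let $H=\lfloor\ell/(2w)\rfloor+1$ and $s=2wH>\ell$. Divide $[s,2s]$ into $H$ windows of length $2w$. Draw $y^\circ$ from $\N(0,s^2I_n)$, and let $\mathcal E$ be the event that some window contains at least $k$ observations. We first show that
\begin{equation}\label{PE}
0.8\,P(\mathcal E)\le\gamma .
\end{equation}

On $\mathcal E$, take the first such window, with centre $\theta$, and a uniformly chosen set $S$ of $k$ indices falling in it. Given $\mathcal E$ and the window, $S$ is uniform among all $k$-subsets. Given also $S$, the entries of $y_S^\circ$ are independent, with the density $f$ of $\N(0,s^2)$ conditioned on the window. We have $f\le e^{3/2}/(2w)$. So the density of $\N(\theta,1)$ is a mixture in which $f$ has weight
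\[
\varpi=2w\,e^{-3/2}\Phi'(w)\ge c\sqrt{k/n}.
\]
As $n/k$ is large, $n\varpi\ge50k$. By Chebyshev's inequality, a sample $y'$ of size $n$ from $\N(\theta,1)$ contains at least $k$ draws from the component $f$ with probability at least $0.9$. In that case, $k$ of these draws chosen at random, together with their indices, have the same law as $(y_S^\circ,S)$.

Given $\mathcal E$ and the window, we can therefore couple $y'$ with $y^\circ$ so that $y'_S=y_S^\circ$ with probability at least $0.9$. Since $\theta>\ell$, precision gives $\phi^-(y')=1$ with probability at least $0.9$. By \eqref{mid}, $P(\phi^+(y^\circ)=1\mid\mathcal E)\ge0.8$. Validity at $(0,s)$ now proves \eqref{PE}.

Each window has probability at least $\Phi'(2)/H$. If $H\le c_0n/k$, where $c_0=\Phi'(2)/50$, the expected count in the first window is at least $50k$. Then $P(\mathcal E)\ge0.9$, contradicting \eqref{PE}. So $H>c_0n/k$, and in particular $H\ge2$.

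Take $k$ disjoint groups of $\lfloor n/k\rfloor$ observations. A given window receives a point from every group with probability at least $(cn/(kH))^k$. Multinomial counts $N_j$ satisfy $P(N_j<k\text{ for all }j)\le\prod_jP(N_j<k)$ \cite{Ma}. Hence
\[
P(\mathcal E)\ge1-\exp\{-H(cn/(kH))^k\}.
\]
With \eqref{PE}, this gives $H(cn/(kH))^k\le2\gamma$, that is, $H\ge c(n/k)^{k/\nu}\gamma^{-1/\nu}$. Finally $\ell\ge2w(H-1)\ge wH$. \qed

\subsection{Proof of Theorem \ref{th-obl}}

\emph{Upper bound.} Let $Q(\beta)=\min_T\|y_T-\mu_T(\beta)\|$, the root of the least trimmed squares criterion \cite{Ro}. Consider the region $\{\beta:Q(\beta)\le M'\inf Q\}$. At the true $\beta$ we have $Q(\beta)\le\sigma\|e\|$. Every $T$ contains at least $k\ge p$ unaltered indices. So by (G), every $\beta'$ in the region satisfies $\|\beta'-\beta\|\le\Lambda(M'+1)\sigma\|e\|$. It remains to show that $M'=C\gamma^{-1/\nu'}$ gives validity.

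Divide $\R^n$ into the ball $\|e\|\le1$, indexed by $j=0$, and the shells $2^{j-1}<\|e\|\le2^j$. On the $j$-th piece, non-coverage implies $\|y_T-\mu_T(\beta')\|\le\sigma2^j/M'$ for some $T$ and $\beta'$. Fix $T$, and let it contain $m'\le m$ outliers. Choose $J\subseteq T$ of size $p$ containing as many outliers as possible. Then $T\setminus J$ has $n-m-\max(m',p)\ge\nu'$ unaltered indices.

Since the outliers are fixed, $y_J$ is determined by $e_J$. Given $e_J$, Condition (G) puts all admissible vectors $\mu(\beta')$ within $2\Lambda\sigma2^j/M'$ of each other. So the error at each unaltered index of $T\setminus J$ is confined to an interval of length $C2^j/M'$. The part of the piece where coverage fails thus has volume at most $C2^{jn}M'^{-\nu'}$. Multiplying by the bound $Ce^{-4^j/8}$ on the normal density and summing over $j$, we get a failure probability of at most $CM'^{-\nu'}$.

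\emph{Lower bound.} Note that $\nu'=\min(n-m-p,\ k)$. Let a valid interval have precision $\ell$. Setting the last $m$ observations to zero turns it into an ordinary interval based on $n-m$ clean observations. Theorem \ref{th-student}(i), applied to these observations with no outliers, gives $\ell\ge c\gamma^{-1/(n-m-p)}$. In particular $\ell\ge c$.

Next fix $S$ and split its complement into groups $G_1,G_2$ of size $m$. Let $P_1$ and $P_2$ be the laws of $y^\circ$ under $(\beta_0,\sigma)$ and $(\beta_0+2\ell\sigma a,\ \ell\sigma)$. Under $P_1$, replace the observations in $G_2$ by independent draws from $P_2$. Under $P_2$, replace those in $G_1$ by independent draws from $P_1$. The two contaminated laws then differ only on $S$. After standardization, as $\sigma\to0$, their marginals on $S$ tend to $\N(0,I_k)$ and $\N(2\ell X_Sa,\ell^2I_k)$.

The interval excludes $a^T\beta_0+2\ell\sigma$ with probability at least $0.9$ under the first law, and at most $\gamma$ under the second. On $\{\|z\|^2\le20k\}$, which has probability at least $0.95$ under the first law, the likelihood ratio of the first to the second is at most $C\ell^k$. Hence $0.85\le C\ell^k\gamma$, that is, $\ell\ge c\gamma^{-1/k}$. \qed

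\subsection{Proof of Proposition \ref{p-wald}}

If a curve passes through $N$ observations, the bracket in \eqref{dpd} is at least $N/n-\kappa_\alpha>0$ for every $\sigma$. Letting $\sigma\to0$ proves the first claim.

Let $N>p$. Fix an interior point $\beta_*$ with $a^T\beta_*\ne a^T\beta_0$, and a small $\eta>0$. For $0<\delta<\eta$, consider the vectors $y$ for which there is $\beta$ with $\|\beta-\beta_*\|<\eta$ and
\[
y_i=\mu_i(\beta)\ \ (i\le p),\qquad|y_i-\mu_i(\beta)|\le\delta\ \ (p<i\le N),\qquad|y_i-\mu_i(\beta)|\le\eta\ \ (i>N).
\]
By (G) and the inverse function theorem, the first $p$ coordinates range over an open set. So these vectors have probability at least $c\delta^{N-p}$.

For such $y$, the criterion \eqref{dpd} at $(\beta,C\delta)$ is at least $c\delta^{-\alpha}$ when $C$ is large. Any maximizer therefore has $\widehat\sigma\le C\delta$, and its exponential weights add up to more than $n\kappa_\alpha\ge p$. At least $p$ of the weights must be at least $1/n$, so at least $p$ residuals are bounded by $C\delta$. By (G), $\|\widehat\beta-\beta_*\|\le C\eta$. For small $\eta$, the numerator of $W$ is thus bounded away from zero. Condition (G) also bounds $(\dot\mu^T\dot\mu)^{-1}$, so the denominator is at most $C\delta$. Hence $|W|\ge c/\delta$. Taking $\delta$ to be a small multiple of $1/z$ completes the proof. \qed

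\end{document}
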